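# Persistent homology of graph products without building the product

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent homology (PH) on box products separates graphs that PH on the factors cannot. The known fast algorithms, however, cover only product filtrations, whose diagrams are computed from those of the factors. We show that the diagrams of every color-based filtration can be computed without building the product.

Suppose the factors have $n$ vertices, size $m$, and $q$ vertex and edge colors after color refinement. For two factors, our randomized algorithm finds the exact diagrams in time $m^{1+o(1)}n\,(q/n)^{0.488}$, whereas the product has size of order $mn$. For sparse graphs with $q=O(n^\gamma)$, this is truly subquadratic whenever $\gamma<1$. Under the Strong Exponential Time Hypothesis (SETH), no algorithm is truly subquadratic for $\gamma=1$. For $k$ factors, we obtain time $m^{1+o(1)}q^{k-1}$ times an output-dependent factor, and prove that the term $mq^{k-1}$ is optimal under SETH. The algorithms rest on a Künneth-type formula that expresses the diagrams through permutation characters of the factors.

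## 1 Introduction

PH supplies graph neural networks with connectivity information that message passing misses [2, 3]. Ji, Souza and Garg [1] showed that color-based filtrations on a box product $G\Box H$ carry more information than those on $G$ and $H$. They also gave algorithms that avoid building $G\Box H$, for filtrations of the form $G_t\Box H_t$.

These two results concern different filtrations. The algorithms read their output off the factors, so the gain in expressivity lies in the filtrations that they do not cover. Ji, Souza and Garg list these filtrations as a limitation, and do not expect their PH to decompose in a comparable way. Must one pay for the whole product to obtain its expressive power?

We show that the answer is governed by the number of colors left after color refinement. Message passing on a product can be run on the much smaller product of the color quotients. PH cannot, since it detects components that the quotients identify. We prove that the missing information consists of one permutation action per factor: components of the product are orbits of the diagonal action. We then count these orbits without listing the tuples on which the group acts. Table 1 summarizes the results, and the proofs are in the Appendix.

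**Table 1: Overview of results.** The notation $\hat O$ hides factors $m^{o(1)}$.

| Result | Statement |
|---|---|
| **A Künneth formula (Section 3)** | |
| Diagrams from component counts | Proposition 1 |
| Component counts from characters of the factors | Theorem 1 |
| **Computational methods (Section 4)** | |
| Counting orbits on pairs in subquadratic time | Theorem 2 |
| Two factors, any filtration: $\hat O(mn(q/n)^{0.488})$ | Theorem 3 |
| $k$ factors, output-sensitive: $\hat O(N^*mq^{k-1})$ | Theorem 4 |
| **Lower bounds (Section 5)** | |
| The term $mq^{k-1}$ is necessary | Theorem 5 |
| The threshold for subquadratic time | Corollary 1 |

Earlier Künneth theorems for persistence [4, 5, 6] combine one filtration on each factor by a monotone operation, such as a maximum or a sum. We place no such condition on the filtration. To our knowledge, the best previous method in this generality is union–find on the full product.

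Several tools come from other areas. The reduction to permutation actions uses Stallings folding [7, 8]. The orbit counting uses central characters modulo a prime, as in Dixon's algorithm [9], and the baby-step giant-step computation of traces [10]. Random Schreier generators are standard [11]. Our mixing lemma follows the idea of alternately powering and sparsifying a random walk [12, 13], with sampling as in [14]. Buchin, Ophelders and Speckmann [15] proved a quadratic SETH bound for the weak Fréchet distance, which is a connectivity problem in a product of two paths. Our lower bound is in the same spirit, and also controls $q$ and the number of factors.

## 2 Preliminaries

Input graphs are finite, simple and vertex-colored. Let $V_G(a)$ be the set of vertices of color $a$, and $E_G(a,a')$ the set of edges with endpoint colors $a,a'$. The **color graph** $Q_G$ has the occurring colors as vertices. It has an edge $aa'$, possibly a loop, whenever $E_G(a,a')\ne\emptyset$.

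**Definition 1.** A coloring is **stable** if, for every edge $aa'$ of $Q_G$, each vertex of color $a$ has a neighbor of color $a'$, and conversely.

The coarsest stable refinement of any coloring can be found in nearly linear time [16]. The final 1-WL coloring is stable, but Definition 1 asks for less, since it does not count neighbors.

Fix $k\ge2$ and let $P=G_1\Box\cdots\Box G_k$. Its vertices are tuples, and an edge moves one coordinate along an edge of its factor.

**Definition 2.** The **color product** is the multigraph $T=Q_{G_1}\Box\cdots\Box Q_{G_k}$. An edge of $T$ consists of a coordinate $i$, an edge of $Q_{G_i}$, and colors for the other coordinates. Taking colors gives a map $\pi:P\to T$.

A **color-based filtration** is a real function $f$ on the vertices and edges of $T$ whose value on each edge is at least its values on the endpoints. We write $T_t=f^{-1}((-\infty,t])$ and $P_t=\pi^{-1}(T_t)$.

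This includes all vertex-level and edge-level filtrations of [1]. With 1-WL colors, it also includes every filtration computed from the colors by a message-passing network on $P$, because a product of equitable partitions is equitable.

A filtration remains color-based when the colors are refined. **We therefore assume, without loss of generality, that the colorings are stable.** Put
$$n=\max_i|V(G_i)|,\quad m=\max_i\big(|V(G_i)|+|E(G_i)|\big),\quad q=\max_i\big(|V(Q_{G_i})|+|E(Q_{G_i})|\big).$$

Diagrams are returned as lists of pairs with multiplicities, including the trivial pairs $(t,t)$. We use a RAM with $O(\log m)$-bit words and unit-cost access to $f$. **With high probability** means that the failure probability is at most $m^{-c}$, for any prescribed constant $c$. A list is **short** if it has $O(\log m)$ entries.

## 3 A Künneth Formula for Color-Based Filtrations

For a connected subgraph $C\subseteq T$, define
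$$N(C)=\beta_0(\pi^{-1}C),\qquad \tau(C)=\min_{u\in V(C)}f(u).$$
These numbers determine how the bars of $T$ lift to $P$.

**Proposition 1.** *Let $t$ be a value of $f$, and let $C$ be a component of $T_t$. Delete from $C$ the edges of value $t$, and call the resulting components $C_1,\dots,C_r$, with $\tau(C_1)$ least. Let $e(C,t)$ be the number of edges of $P$ of value $t$ over $C$. The diagrams of $P$ consist of the following pairs, taken over all such $t$ and $C$:*

1. *in dimension 0, $N(C_1)-N(C)$ copies of $(\tau(C_1),t)$, and $N(C_j)$ copies of $(\tau(C_j),t)$ for each $j\ge2$;*
2. *in dimension 1, $e(C,t)+N(C)-\sum_jN(C_j)$ copies of $(t,\infty)$.*

*In addition, each component $C$ of $T$ gives $N(C)$ copies of $(\tau(C),\infty)$ in dimension 0.*

The number $N(C)$ is not in general a product of numbers attached to the factors. It is an average of such products.

**Theorem 1.** *Let $C\subseteq T$ be connected. For each $i$ there is a set $A_i$ of size at most $n$ with an action of $\pi_1(C)$, depending only on $G_i$ and on the projection $C\to Q_{G_i}$, such that the components of $\pi^{-1}C$ correspond to the orbits on $A_1\times\cdots\times A_k$. Hence*
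$$N(C)=\frac1{|\Gamma|}\sum_{g\in\Gamma}\ \prod_{i=1}^k\operatorname{fix}_{A_i}(g),$$
*where $\Gamma$ is the image of $\pi_1(C)$ in $\prod_i\operatorname{Sym}(A_i)$, and $\operatorname{fix}$ counts fixed points.*

**Example 1.** Let $G$ and $H$ be cycles of lengths $3a$ and $3b$, colored cyclically by $\mathbb Z_3$. Take the vertex-level filtration with value $1$ on the color pairs $(i,i)$ and value $0$ on the others. Then $T_0$ is a hexagon, and one turn around it moves each coordinate once around $\mathbb Z_3$. Thus $A_1=\mathbb Z_a$ and $A_2=\mathbb Z_b$, and the generator adds $(1,1)$. There are $\gcd(a,b)$ orbits, so the diagram contains $\gcd(a,b)-1$ copies of $(0,1)$.

## 4 Computational Methods for Color-Based Filtrations

The formula in Theorem 1 is not yet an efficient algorithm. The group can have exponential order, and $A_1\times\cdots\times A_k$ can have $n^k$ elements. The next result is our main algorithmic step.

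**Theorem 2.** *Let a group be given by a short list of generators acting on sets $A$ and $B$, where $1\le|A|\le|B|\le m$. The number of orbits on $A\times B$ can be computed, with high probability, in time $\hat O(|B|\,|A|^{0.512})$.*

There are few large orbits on $A$ and $B$, and we treat each through a point stabilizer. There may be too many small orbits to compare in pairs. We instead encode each small orbit by a polynomial whose roots label its irreducible constituents. Multiplying these polynomials compares all small orbits at once.

To compute a diagram, we run union–find on $T$ and store the following data with each component.

**Definition 3.** A **presentation** of a connected subgraph $C\subseteq T$ consists of sets $A_1,\dots,A_k$, a list $S\subseteq\prod_i\operatorname{Sym}(A_i)$, and surjections $V_{G_i}(u_i)\to A_i$ for all $u\in V(C)$ and all $i$. We require that two vertices of $\pi^{-1}C$ be connected exactly when their images in $\prod_iA_i$ lie in one orbit of $\langle S\rangle$.

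> **Algorithm 1: PH of a color-based filtration**
>
> 1. For each vertex $u$ of $T$, set $A_i=V_{G_i}(u_i)$, $S=(\mathrm{id})$ and $N(u)=\prod_i|A_i|$.
> 2. For each value $t$ of $f$, in increasing order:
>    - Insert the edges of $T$ of value $t$ one at a time. After each insertion, update the presentation by folding (Lemma 1) and shorten its list (Lemma 2).
>    - For each component $C$ that received an edge, find $N(C)$ by counting orbits, and output the pairs of Proposition 1.
> 3. Output the infinite 0-dimensional pairs of Proposition 1.

**Theorem 3 (Main theorem).** *For every color-based filtration of $G\Box H$, the 0- and 1-dimensional persistence diagrams can be computed exactly, with high probability, in time*
$$\hat O\big(mn\,(q/n)^{0.488}\big).$$
*If $q$ is bounded, the time is $\hat O(m+n^{1.512})$.*

For any number of factors there is an output-sensitive bound. Let $N^*$ be the largest value of $N(C)$ over all components $C$ of all sublevel sets $T_t$. It is at most the number of nontrivial 0-dimensional pairs, and can be much smaller.

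**Theorem 4.** *For fixed $k$ and every color-based filtration of $G_1\Box\cdots\Box G_k$, the diagrams can be computed exactly, with high probability, in time $\hat O(N^*mq^{k-1})$.*

When $q$ and $N^*$ are bounded, this is almost linear in the size of the factors, although the product has up to $n^k$ vertices.

## 5 Lower Bounds

A bounded number of colors before refinement does not make the problem easy. Here SETH is assumed for randomized algorithms.

**Theorem 5.** *Assume SETH and fix $k\ge2$. There are a finite color set and a vertex-level filtration with values in $\{0,1\}$ such that the following holds for all $0<\gamma\le1$ and $\varepsilon>0$. No algorithm computes $\beta_0(P_0)$ in time $O(n^{1+(k-1)\gamma-\varepsilon})$ for factors with $m=O(n)$ that are supplied with stable refinements satisfying $q=O(n^\gamma)$.*

*This remains true if the algorithm must be correct on all these inputs, but has to meet the time bound only when $N^*=1$.*

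The term $mq^{k-1}$ in Theorem 4 is therefore optimal. At $\gamma=1$, building the product is essentially the best one can do. Theorems 3 and 5 together locate the threshold.

**Corollary 1.** *Assume SETH, and let $0<\gamma\le1$. For pairs of graphs with $m=O(n)$ and $q=O(n^\gamma)$, the PH of arbitrary color-based filtrations of $G\Box H$ is computable in time $O(n^{2-\varepsilon})$ for some $\varepsilon>0$ if and only if $\gamma<1$.*

**Limitation.** For two factors with unbounded $N^*$, the exact exponent remains open. It lies between $1+\gamma$ and $1.512+0.488\gamma$. The algorithms are Monte Carlo, and we have not implemented them. Theorem 2 uses fast rectangular matrix multiplication. With schoolbook multiplication, the same proof gives $0.6$ and $0.4$ in place of $0.512$ and $0.488$.

## 6 Conclusion

The PH of every color-based filtration on a box product decomposes over the factors, once each factor is represented by permutation actions. This gives exact algorithms for the filtrations responsible for the added expressivity of products. For sparse graphs, a polynomial saving over building the product is available whenever color refinement compresses the factors by a polynomial amount. Under SETH, no such saving is available in general.

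## A Proofs

### A.1 Proofs for Section 3

**Proof of Proposition 1.** By stability, each edge of $T$ lifts to an edge of $P$ at every vertex over either endpoint. Thus, for connected $C$, every component of $\pi^{-1}C$ maps onto $C$. Its oldest vertex has value $\tau(C)$.

Insert the vertices of value $t$ before the edges of that value. Just before the edges are inserted, there are $N(C_j)$ components over $C_j$, all born at $\tau(C_j)$. Afterwards there are $N(C)$ components over $C$, and each contains a component over $C_1$. The elder rule gives item 1. Each new edge either merges two components or creates a cycle that never dies, which gives item 2. The components left at the end give the infinite pairs. ∎

We fold in a slightly more general setting. A **system** over a connected multigraph $D$ with oriented edges consists of nonempty finite sets $V_i(u)$, for $u\in V(D)$ and $1\le i\le k$, and of relations
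$$R_i(e)\subseteq V_i(u)\times V_i(v)\qquad\text{for each edge } e:u\to v.$$
Each relation must project onto both of its sides. The **total graph** has vertex set $\bigsqcup_u\prod_iV_i(u)$. It joins $x$ over $u$ to $y$ over $v$ when some $e:u\to v$ has $(x_i,y_i)\in R_i(e)$ for all $i$. A presentation of a system is defined as in Definition 3, using the total graph.

A connected subgraph $C\subseteq T$ carries a system. Take $V_i(u)=V_{G_i}(u_i)$. Let $R_i(e)$ be adjacency in the coordinate moved by $e$, and equality in the other coordinates. Stability gives the projection condition, and the total graph is $\pi^{-1}C$.

**Lemma 1.** *Every system has a presentation with at most $|E(D)|$ generators. It can be computed in time linear, up to logarithmic factors, in $\sum_{i,u}|V_i(u)|+\sum_{i,e}|R_i(e)|$. The construction treats each coordinate separately.*

**Proof.** Suppose $R_i(e)$ contains $(x_i,y_i)$ and $(x_i,y_i')$ with $y_i\ne y_i'$. Identify $y_i$ with $y_i'$ in $V_i(v)$, and replace all relations by their images. The result is again a system.

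Its total graph is obtained by identifying pairs $y,y'$ over $v$ that have $i$-th coordinates $y_i,y_i'$ and agree elsewhere. For each $j\ne i$, the projection condition gives $x_j$ with $(x_j,y_j)\in R_j(e)$. Both $y$ and $y'$ are then adjacent to $x=(x_1,\dots,x_k)$. Hence the identification preserves the components. The same argument applies with the two sides of $R_i(e)$ exchanged.

When no identification remains, every relation is a bijection. Choose a base vertex $u_0$, and let $A_i$ be the resulting quotient of $V_i(u_0)$. Transport along a spanning tree of $D$ gives surjections $V_i(u)\to A_i$. Each edge outside the tree gives an element of $\prod_i\operatorname{Sym}(A_i)$. Walks in the total graph correspond to words in these elements and their inverses, so this is a presentation.

For the running time, keep the identified elements in a union–find structure. With each class, store a dictionary containing one neighbor for each edge of $D$ and each direction. When two classes merge, move the entries of the class of smaller total original degree into the other dictionary. A conflict deletes one entry and queues a further identification. Each entry moves only logarithmically often, which proves the bound. ∎

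**Proof of Theorem 1.** Apply Lemma 1 to the system over $C$. The edges outside the spanning tree freely generate $\pi_1(C)$, so they define an action on each $A_i$. The formula is Burnside's lemma. ∎

### A.2 Proofs for Section 4

We may assume that $m$ exceeds any fixed constant. We use three published facts.

- **Matrix Chernoff bound** [17, Theorem 1.1]. Let $X$ be a random symmetric $d\times d$ matrix with $0\preceq X\preceq RI$ and $\mathbb EX\succeq\theta I$. The average of $r$ independent copies is $\succeq\frac\theta2I$, except with probability at most $d\,e^{-r\theta/(8R)}$.
- **Rectangular multiplication** [18]. An $s\times s$ matrix and an $s\times\lceil\sqrt s\rceil$ matrix can be multiplied in $O(s^\kappa)$ field operations, where $\kappa=2.047$. One fixed algorithm over $\mathbb Q$ serves modulo all large primes.
- **Polynomial arithmetic** [19]. For polynomials over $\mathbb F_p$ of degree at most $d<p$, products, division, extended gcds and squarefree factorizations take $d\log^{O(1)}d$ field operations.

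#### Mixing on tuples

**Lemma 2.** *Let $|\Omega|\le km$, and let a short list generate $\Gamma\le\operatorname{Sym}(\Omega)$. In time $\hat O(|\Omega|)$ one can find, with high probability, a short list $S\subseteq\Gamma$ and an integer $L=O(\log m)$ with the following property. If $w$ is a product of $L$ independent uniform entries of $S$, then*
$$\Big|\Pr[wx=y]-\frac1{|\Gamma x|}\Big|\le\delta:=(km)^{-k-4}\qquad(x\in\Omega^k,\ y\in\Gamma x).\tag{1}$$
*The length of $S$ does not depend on that of the input list.*

In particular, $\langle S\rangle$ and $\Gamma$ have the same orbits on $\Omega^k$.

**Proof.** Let $W$ be the orthogonal complement of the invariant vectors in $\mathbb R^{\Omega^k}$. We may assume $W\ne0$. On $W$, put $\Delta_g=I-\frac12(g+g^{-1})$, so that
$$v^{\mathsf T}\Delta_gv=\tfrac12\|gv-v\|^2,\qquad 0\preceq\Delta_g\preceq2I.$$
For a list $S$, let $\Delta_S$ be the average of these matrices and $\lambda(S)$ its least eigenvalue. The matrices appear only in the analysis.

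A unit vector of $W$ has an entry of absolute value at least $|\Omega|^{-k/2}$, and an entry of the opposite sign in the same orbit. These are joined by fewer than $|\Omega|^k$ generator steps. Some step changes the value by at least $|\Omega|^{-3k/2}$. The input list therefore has $\lambda\ge m^{-O(1)}$.

Put $\ell=\lceil2^{\sqrt{\log m}}\rceil$ and $h=\lceil\log m\rceil$. Repeat the input list until it has at least $\ell$ entries. We now describe one round, applied to a list $S$ with $\ell\le|S|\le m^{O(1)}$ and $\lambda(S)\ge m^{-O(1)}$.

Let $w$ be a product of $\ell$ independent letters. A letter is the identity with probability $1/2$. Otherwise it is $g^{\pm1}$, for a uniform entry $g$ and a uniform sign. Then
$$M:=\mathbb E\Delta_w=I-(I-\Delta_S/2)^\ell.$$
An eigenvalue $x$ of $\Delta_S$ gives an eigenvalue of $M$ that is at least $\min(\ell x/4,1/2)$.

Let $\mathcal E$ be the event that no entry of $S$ is used more than $h$ times in $w$. Since $|S|\ge\ell$, its complement has probability at most $|S|/h!=m^{-\omega(1)}$. On $\mathcal E$, the triangle inequality and Cauchy–Schwarz give $\Delta_w\preceq\ell h|S|\Delta_S$.

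Write $v=v_0+v_1$, where $v_0$ is the projection to the eigenspaces of $\Delta_S$ with eigenvalue at most $2/\ell$. On $\mathcal E$,
$$v^{\mathsf T}\Delta_wv\le2\ell h|S|\,v_0^{\mathsf T}\Delta_Sv_0+4\|v_1\|^2\le8h|S|\,v^{\mathsf T}Mv.$$
Thus $X=\mathbf 1_{\mathcal E}M^{-1/2}\Delta_wM^{-1/2}$ satisfies $0\preceq X\preceq8h|S|I$. Since $\|M^{-1}\|\le m^{O(1)}$, it also satisfies $\mathbb EX\succeq I/2$.

By the Chernoff bound, a list $S'$ of $\Theta(|S|\log^2m)$ independent copies of $w$ has $\Delta_{S'}\succeq M/4$ with high probability. Hence
$$\lambda(S')\ge\min\big(\ell\lambda(S)/16,\ 1/8\big).$$
After $O(\sqrt{\log m})$ rounds we have $\lambda\ge1/8$. All lists have length at most $\ell(\log m)^{O(\sqrt{\log m})}=m^{o(1)}$, so the total time is $\hat O(|\Omega|)$.

Finally, sample $O(\log m)$ entries of the last list. By the Chernoff bound, the sample has $\lambda\ge1/16$. Add the inverses, and then double the list with copies of the identity. The mean of a uniform entry now has norm at most $31/32$ on $W$. This gives (1) for some $L=O(\log m)$. ∎

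After applying Lemma 2, we always replace $\Gamma$ by $\langle S\rangle$.

**Lemma 3.** *Suppose (1) holds, and let $x\in\Omega$. In time $\hat O(|\Gamma x|)$ one can write down $O(\log m)$ words of length at most $2L$ that fix $x$. With high probability, they generate a group with the same orbits on $\Omega^{k-1}$ as the stabilizer $\Gamma_x$.*

**Proof.** By (1), a breadth-first search from $x$ gives words $t_y$ of length at most $L$ with $t_yx=y$, for all $y\in\Gamma x$. For a random word $w$ as in (1), put $g=t_{wx}^{-1}w\in\Gamma_x$. If $z\in\Omega^{k-1}$ and $z'\in\Gamma_xz$, then
$$\Pr[gz=z']=\sum_{y\in\Gamma x}\Pr[w(x,z)=(y,t_yz')].$$
This differs from $1/|\Gamma_xz|$ by at most $|\Omega|\delta$.

The mean of $g$ on $\mathbb R^{\Omega^{k-1}}$ is therefore within $|\Omega|^k\delta\le1/2$, in operator norm, of the projection onto the $\Gamma_x$-invariant vectors. On their orthogonal complement, $\mathbb E\Delta_g\succeq I/2$. By the Chernoff bound, $O(\log m)$ samples have no common nonzero fixed vector there. They thus have the same invariant functions as $\Gamma_x$, and hence the same orbits. ∎

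#### Polynomials for small orbits

In this part $k=2$, $\Omega=A\sqcup B$, and (1) holds. Choose a uniformly random prime $p\in[m^{c'},2m^{c'}]$, for a large constant $c'$. Then $p>|\Omega|^2$, so $p$ does not divide $|\Gamma|$.

For an invariant subset $U\subseteq\Omega$, let $\mu_\rho(U)$ be the multiplicity of the irreducible representation $\rho$ in $\overline{\mathbb F}_p^{\,U}$. Write $d_\rho=\dim\rho$. Equivariant matrices are exactly those that are constant on orbits of pairs. The theorems of Maschke and Schur therefore give
$$\#\big((U\times U')/\Gamma\big)=\sum_\rho\mu_\rho(U)\mu_\rho(U').\tag{2}$$

Choose independent uniform coefficients $y_{i,g}\in\mathbb F_p$, one for each $i\le L$ and each entry $g$ of $S$. For the constituents $\rho$ of $\overline{\mathbb F}_p^{\,\Omega}$, define
$$Y=\prod_{i=1}^L\Big(\sum_{g\in S}y_{i,g}\,g\Big)\in\mathbb F_p[\Gamma],\qquad\omega_\rho=\frac{\operatorname{tr}\rho(Y)}{d_\rho}.$$

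**Lemma 4.** *With high probability, the values $\omega_\rho$ of inequivalent constituents are distinct.*

**Proof.** Let $\Pi_g$ be the permutation matrix of $g$ on $\Omega$. We first show that the words of length $L$ span the same real matrix space as all of $\Gamma$.

Suppose $M\ne0$ lies in the span of $\Gamma$ and is orthogonal to all these words in the Frobenius inner product. In a unitary decomposition of $\mathbb C^\Omega$, write $M=\bigoplus_\sigma M_\sigma\otimes I_{a_\sigma}$, where the $a_\sigma\ge1$ are the multiplicities. Schur orthogonality gives
$$\frac1{|\Gamma|}\sum_g\langle M,\Pi_g\rangle^2=\sum_\sigma\frac{a_\sigma^2\|M_\sigma\|_F^2}{\dim\sigma}\ge\frac{\|M\|_F^2}{|\Omega|}.$$
On the other hand, $\langle M,\Pi_g\rangle^2=\sum_{x,x'}M_{gx,x}M_{gx',x'}$. By (1), its average over $\Gamma$ differs from its average over random words by at most $\delta|\Omega|^2\|M\|_F^2$. The latter average is zero and $\delta<|\Omega|^{-3}$, a contradiction.

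Let $r\le|\Omega|^2$ be the dimension of this span. The matrices of the words, written as rows, have a nonzero $r\times r$ minor of absolute value at most $r!$. This minor has $O(m^2\log m)$ prime divisors, so with high probability $p$ is not among them. Reduction modulo $p$ cannot increase rank. Hence the words also span the image of the group algebra over $\overline{\mathbb F}_p$.

For inequivalent constituents $\rho,\rho'$, the functional $\operatorname{tr}\rho/d_\rho-\operatorname{tr}\rho'/d_{\rho'}$ takes the value $1$ on the central idempotent of $\rho$. It is therefore nonzero on some word of length $L$. Its values on these words are the coefficients of $\omega_\rho-\omega_{\rho'}$ as a polynomial in the $y_{i,g}$. By the Schwartz–Zippel lemma, this polynomial vanishes with probability at most $L/p$. A union bound over at most $|\Omega|^2$ pairs finishes the proof. ∎

Assume from now on that the $\omega_\rho$ are distinct, and define
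$$\Phi_U(z)=\prod_\rho(z-\omega_\rho)^{\mu_\rho(U)}.$$

**Lemma 5.** *If $U$ is a single orbit of size $s$, then $\Phi_U$ lies in $\mathbb F_p[z]$ and can be computed in time $\hat O(s^\kappa)$.*

**Proof.** Find the orbits on $U\times U$ by graph search, in time $\hat O(s^2)$. Let $\mathcal H$ be the algebra of matrices that are constant on these orbits. By transitivity, one row determines an element of $\mathcal H$. A product in $\mathcal H$ therefore costs only $O(s^2)$ operations. We construct two elements of $\mathcal H$.

First compute the matrix of $Y$ on $U$, one factor at a time, in time $\hat O(s^2)$. Average its entries over each orbit of pairs. The result $Z$ is the matrix of the central element $|\Gamma|^{-1}\sum_ggYg^{-1}$. By Schur's lemma, it acts on $\rho$ as the scalar $\omega_\rho$.

Next let $K$ be the matrix of the central element $|\Gamma|^{-1}\sum_g\operatorname{fix}_U(g)\,g$. By character orthogonality, it acts on $\rho$ as $\mu_\rho(U)/d_\rho$. Counting the elements that send $x$ to $y$ and fix $v$ gives
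$$K_{yx}=\sum_{v\in U}\frac{\mathbf 1[(y,v)\in\Gamma(x,v)]}{|\Gamma(x,v)|}.$$
One row, and hence all of $K$, can be computed in time $\hat O(s^2)$.

The $\rho$-isotypic part has dimension $\mu_\rho(U)d_\rho$. Thus, for any $x\in U$ and $j\ge0$,
$$s\,(KZ^j)_{xx}=\operatorname{tr}(KZ^j)=\sum_\rho\mu_\rho(U)^2\,\omega_\rho^{\,j}.\tag{3}$$

We compute (3) for all $j\le s$. Let $h$ be the least power of two with $h^2>s$, and obtain the matrices $Z^{2^i}$ by squaring in $\mathcal H$. Form the rows $e_x^{\mathsf T}KZ^{j_0}$ and the columns $Z^{hj_1}e_x$, for $0\le j_0,j_1<h$. Each family takes $\log_2h$ doubling steps. A step multiplies at most $h$ vectors by one of the matrices $Z^{2^i}$, at cost $O(s^\kappa)$. All row–column products together cost $O(h^2s)=O(s^2)$.

The numbers (3) are the power sums of the roots of $\prod_\rho(z-\omega_\rho)^{\mu_\rho(U)^2}$. By (2), this polynomial has degree equal to the number of orbits on $U\times U$, which is at most $s<p$. Newton's identities recover it over $\mathbb F_p$ in $O(s^2)$ operations. Its squarefree factorization has the form $\prod_aF_a^{\,a^2}$, and $\Phi_U=\prod_aF_a^{\,a}$. ∎

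**Proof of Theorem 2.** Apply Lemma 2 to $\Omega=A\sqcup B$. Call an orbit *small* if its size is at most $s_0=|A|^{1/\kappa}$, and *large* otherwise. Let $A_0\subseteq A$ and $B_0\subseteq B$ be the unions of the small orbits. We count separately on the three parts of
$$A\times B=\big((A\setminus A_0)\times B\big)\sqcup\big(A_0\times(B\setminus B_0)\big)\sqcup(A_0\times B_0).$$

For a large orbit $\Gamma x\subseteq A$, the orbits on $\Gamma x\times B$ correspond to the orbits of $\Gamma_x$ on $B$. Evaluate the words of Lemma 3 on $B$ and count their orbits, in time $\hat O(|B|)$. There are at most $|A|/s_0$ large orbits in $A$.

Treat the large orbits in $B$ in the same way, evaluating the words only on $A_0$. There are at most $|B|/s_0$ of them, and their breadth-first searches cost $\hat O(|B|)$ in total. The first two parts thus cost $\hat O(|A||B|/s_0)$.

For the last part, assume that $A_0$ and $B_0$ are nonempty. Apply Lemma 5 to every small orbit, with the same $p$ and $Y$ throughout. This costs $\hat O(|B|s_0^{\kappa-1})$. Product trees then give $\Phi_{A_0}$ and $\Phi_{B_0}$. Let $F$ be the monic squarefree part of $\Phi_{A_0}\Phi_{B_0}$. For $U\in\{A_0,B_0\}$, compute
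$$\psi_U=\big(F\,\Phi_U'/\Phi_U\big)\,(F')^{-1}\bmod F.$$
Since $\Phi_U'/\Phi_U=\sum_\rho\mu_\rho(U)/(z-\omega_\rho)$, we have $\psi_U(\omega_\rho)=\mu_\rho(U)$ at every root of $F$.

By Lagrange interpolation, the coefficient of $z^{\deg F-1}$ in $\psi_{A_0}\psi_{B_0}F'\bmod F$ equals $\sum_\rho\mu_\rho(A_0)\mu_\rho(B_0)$ modulo $p$. By (2), this sum is the required count. It is less than $p$, so its residue determines it. These polynomial operations cost $\hat O(|B|)$.

The total time is $\hat O(|B||A|^{1-1/\kappa})$, and $1-1/\kappa<0.512$. ∎

#### Analysis of Algorithm 1

**Proof of Theorems 3 and 4.**

*Correctness.* Suppose an edge $e:u\to v$ joins components with presentations $(A_i,S)$ and $(A_i',S')$. Form a system with two vertices carrying the sets $A_i$ and $A_i'$. Give it one loop for each entry of $S$ and $S'$, and one edge whose relations are the images of the $R_i(e)$ in $A_i\times A_i'$. These images project onto both sides, because the maps of a presentation are surjective. If $u$ and $v$ are already in one component, use one vertex and let the new edge be a loop.

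Without the new edge, the components of this system correspond to those of $P$ over the old components, by Definition 3. The edges of $P$ over $e$ map onto the edges over the new edge, so the correspondence survives the insertion. Lemma 1 therefore gives a presentation of the enlarged component.

Apply Lemma 2 to the disjoint union of the new sets. This shortens the list without changing the orbits on their product, so we still have a presentation. Its orbit count is $N(C)$, and Proposition 1 shows that the output is correct. There are $m^{O(1)}$ randomized calls, so all succeed with high probability.

*Maintaining presentations.* For each $i$, keep a union–find structure on the pairs $(u,x)$ with $u\in V(T)$ and $x\in V_{G_i}(u_i)$. Its classes are the elements of the current sets $A_i$. An update only merges classes, and a map of a presentation is evaluated by a find operation. Initialization costs $O(n\min(q,n)^{k-1})$.

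When $e$ is inserted, $|A_i|$ and $|A_i'|$ are at most $|R_i(e)|$, and the lists are short. The update thus costs $\hat O(\sum_i|R_i(e)|)$. The sum over all edges of $T$ is $\hat O(mq^{k-1})$. Sorting the cells of $T$ and computing the numbers $e(C,t)$ cost $\hat O(1)$ per cell.

We charge each orbit count to an edge $e$ that has just been inserted into the component. Each edge is charged at most once, and the sets involved satisfy $|A_i|\le|R_i(e)|$.

*Runtime for Theorem 3.* Count orbits by Theorem 2, and put $\eta=0.512$. Consider an edge of $T$ given by $aa'\in E(Q_G)$ and $b\in V(Q_H)$. Write $x_{aa'}=|E_G(a,a')|$ and $y_b=|V_H(b)|$. Its two relations have sizes at most $2x_{aa'}$ and $y_b$. The update and the count together cost $\hat O(x_{aa'}y_b^\eta+x_{aa'}^\eta y_b)$. By concavity and $n\le m$,
$$\sum_{aa',\,b}\big(x_{aa'}y_b^\eta+x_{aa'}^\eta y_b\big)\le m\,q^{1-\eta}n^\eta+q^{1-\eta}m^\eta n\le2mn(q/n)^{1-\eta}.$$
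Edges that move in $H$ satisfy the same bound, and so does the initialization.

If $q$ is bounded, there are $O(1)$ updates and counts. Each update costs $\hat O(m)$. Each count costs $\hat O(n^{1+\eta})$, because $|A_i|\le n$.

*Runtime for Theorem 4.* Count orbits recursively. Choose a point $x$ in each orbit on $A_1$. Lemmas 2 and 3 give a short list with the same orbits as $\Gamma_x$ on $A_2\times\cdots\times A_k$. Continue with that list, and use graph search when one factor remains.

The recursion tree has depth $k$ and exactly $N(C)$ leaves. Each node costs $\hat O(\sum_i|A_i|)$. The count charged to $e$ therefore costs $\hat O(N^*\sum_i|R_i(e)|)$, and the total is $\hat O(N^*mq^{k-1})$. ∎

### A.3 Proofs for Section 5

A tuple of vectors in $\{0,1\}^d$ is **orthogonal** if there is no coordinate in which all of them equal $1$. We use the following consequence of SETH [20, 21]. For fixed $k\ge2$ and $\varepsilon>0$, no $O(\nu^{k-\varepsilon})$-time algorithm decides whether $k$ lists of $\nu$ vectors, with $d=\lceil\log^2\nu\rceil$, contain an orthogonal tuple with one vector from each list.

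**Proof of Theorem 5.**

*The factors.* Given lists $\mathcal L_1,\dots,\mathcal L_k$, let $G_j$ contain one path for each $v\in\mathcal L_j$, with positions $0,\dots,3d$. The *bit* at position $3i$ is $v_i$ for $1\le i\le d$, and all other bits are $0$. In $G_1$, add a *reference* path for the all-ones vector.

Color a path vertex at position $p$ by $(p\bmod3,\min(p,2))$, together with its bit if $j\ge2$. For each path color, add a *hub* adjacent to all path vertices of that color. Add a *root* adjacent to the hubs. Each hub and the root receive colors of their own.

In $G_1$, also join each path vertex at position $3i$, $1\le i\le d$, to a *switch*. If its bit is $1$, the switch is a vertex $w_i$ shared by all such paths. Otherwise it is a private leaf. All switches have one further color, and we assign each switch the position of its neighbors.

Different factors use disjoint colors, so ordered and unordered color tuples carry the same information. The color set depends only on $k$. All factors are connected and sparse.

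*The filtration.* A vertex $(x_1,\dots,x_k)$ of $P$ has value $0$ in the following cases, and value $1$ otherwise.

1. All $x_j$ are path vertices, and their positions satisfy $p_1-p_j\equiv0$ or $1\pmod3$ for all $j\ge2$.
2. $x_1$ is a switch, and $x_2,\dots,x_k$ are path vertices with bit $1$.
3. $x_1$ is the hub of a color $a$, the other $x_j$ are path vertices, and $a$ together with their colors is *skew*. This means that one of these colors records position $0$ and another records a position at least $2$.
4. $x_1$ is the root.

All four conditions depend only on colors. The vertices of types 3 and 4 lie in one component of $P_0$, which we call the *ground*.

Call a vertex of type 1 or 2 *aligned* if $p_1-p_j\in\{0,1\}$ for all $j\ge2$. A step between vertices of these types changes each difference by at most one and avoids the residue $2$. It therefore preserves alignment. An aligned vertex of type 1 is not skew, and a switch is not adjacent to any hub or root. Hence the aligned vertices form a union of components disjoint from the ground.

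*Unaligned vertices lie in the ground.* A vertex of type 2 is adjacent to one of type 1. From a vertex of type 1, decrease positions one at a time, staying in type 1, for as long as possible.

Suppose this ends with $p_1>0$. Since $p_1$ cannot decrease, some $j\ge2$ has $p_1\equiv p_j\pmod3$. Since $p_j$ cannot decrease, $p_j=0$. Then $p_1\ge3$, and the final vertex is skew.

If the descent ends with $p_1=0$ at an unaligned vertex, some $p_j$ is nonzero. The congruence forces $p_j\ge2$, so this vertex is again skew. In both cases it is adjacent to a vertex of type 3.

*Counting aligned components.* For each fixed tuple of paths, the same descent takes every aligned vertex of type 1 to the positions $(0,\dots,0)$. The coordinates $j\ge2$ cannot leave their paths. The first coordinate can change paths only through a switch $w_i$, and only when the other $k-1$ vectors all have a $1$ in coordinate $i$.

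Fix those $k-1$ vectors. The path of $v\in\mathcal L_1$ is joined to the reference path if the resulting tuple is not orthogonal. Otherwise it reaches only private switches, and gives a separate component. Hence
$$\beta_0(P_0)=1+|\mathcal L_2|\cdots|\mathcal L_k|+\#\{\text{orthogonal tuples}\}.\tag{4}$$

*The stable refinement.* Color $G_2,\dots,G_k$ injectively. In $G_1$, refine the colors of path vertices and switches by position. These colorings are stable, and $q=O(d\max_{j\ge2}|\mathcal L_j|)$. If there is no orthogonal tuple, the refined color tuple of a vertex of $P_0$ determines its component. Since $P$ is connected, $N^*=1$ in this case.

*The reduction.* Start with $k$ lists of $\nu$ vectors. Split each of the last $k-1$ lists into $O(\nu^{1-\gamma}d)$ blocks of size at most $\nu^\gamma/d$. Each choice of blocks gives an instance with $n=\Theta(\nu d)$, $m=O(n)$ and $q=O(n^\gamma)$.

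Run the supposed algorithm on each instance for its allotted time. If it finishes, (4) decides whether the instance has an orthogonal tuple. If it does not, then $N^*>1$, so such a tuple exists. Repetition makes the total error probability small. We may assume $\varepsilon<(k-1)\gamma$, so that constructing the instances fits within the same bound. The total time is
$$\nu^{(1-\gamma)(k-1)+1+(k-1)\gamma-\varepsilon+o(1)}=\nu^{k-\varepsilon+o(1)},$$
which contradicts SETH. ∎

**Proof of Corollary 1.** For $\gamma<1$, Theorem 3 gives time $n^{2-0.488(1-\gamma)+o(1)}$. For $\gamma=1$, apply Theorem 5 with $k=2$, and note that the 0-dimensional diagram determines $\beta_0(P_0)$. ∎
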